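\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Pt}{\tilde{\mathsf P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Global Convergence of Generative Adversarial Imitation Learning, One State at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative adversarial imitation learning (GAIL) trains a policy against a reward that is chosen to separate it from an expert. Guan, Xu and Liang proved that nested-loop GAIL converges globally under Markovian sampling when the objective is strongly concave in the reward parameter. We give a short, self-contained proof that never differentiates the objective with respect to the policy. It rests on a two-sided performance difference inequality, which reduces the min-max problem to one quadratic problem per state. We recover the guarantees for the projected gradient, Frank-Wolfe and trust region updates, with the original stepsizes and dependence on the discount factor. For the natural gradient update we prove a bound in terms of the transfer error. It implies the original bound under two estimates invoked in the original proof, and an example shows that the original bound can fail without them.
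\end{abstract}

\section{Introduction}

Imitation learning seeks a good policy from demonstrations when no reward is given. GAIL \citep{ho} poses the task as a game $\min_\theta\max_\alpha F(\theta,\alpha)$ between a policy and a reward. The function $g(\theta)=\max_\alpha F(\theta,\alpha)$ is nonconvex. Nevertheless \citet{gxl}, henceforth GXL, showed that stochastic policy gradient methods, interleaved with gradient ascent on the reward, approach its global minimum.

Their leading theorem concerns projected policy gradient (PPG), and its proof treats $g$ as a smooth function of $\theta$. One shows in turn that the visitation distribution, the Q-function, the gradients of $F$ and the maximizing reward are Lipschitz in $\theta$. One then differentiates $g$, proves that it is smooth and gradient dominated, and bounds the error of the Markovian policy gradient. In all, the argument takes two propositions and eight lemmas, three of them imported.

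This paper replaces that chain with three observations.
\begin{itemize}
\item The performance difference identity holds for every reward, so it can be maximized over $\alpha$. Strong concavity makes the cost of doing so a quadratic term, which is averaged over states with the \emph{same weights} as the linear term. Each state can therefore be treated separately.
\item The empirical frequency of a state in the minibatch is just a random stepsize for that state. PPG does not need it to approximate the visitation distribution. It only needs its mean to be bounded below, and the restarts of the sampling chain guarantee this.
\item A noisy projected step maximizes the noiseless quadratic model, up to the square of the noise. This one fact handles both the policy step and the reward loop.
\end{itemize}

\subsection{Main Contributions}

Our main contribution is the proof of Theorem~\ref{thm:ppg}, which contains Theorem~1 of GXL. It occupies Appendices~\ref{app:lem}--\ref{app:ppg} and uses no result from the reinforcement learning literature. Table~\ref{tab} shows what becomes of each part of the original proof. The argument allows the maximizing reward to lie on the boundary of its parameter set, and it also gives an $\Oc(1/T)$ rate for the last iterate.

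\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs for PPG-GAIL}\label{tab}
\smallskip
\begin{tabular}{|l|l|}
\hline
In GXL & In this paper\\ \hline
Lipschitz bounds in $\theta$ (Lemmas 1, 2, Proposition 1) & not needed\\ \hline
Regularity of the maximizer and of $g$ (Lemmas 6, 7) & Proposition~\ref{prop:two}, lower bound\\ \hline
Gradient dominance (Lemma 3, Proposition 2) & Proposition~\ref{prop:two}, upper bound\\ \hline
Mixing analysis of the policy gradient (Lemma 8) & variance of an independent average\\ \hline
Reward loop (Lemmas 4, 5) & same two lemmas as the policy step\\ \hline
\end{tabular}
\end{table}

The same tools cover the other updates of GXL, and our theorems are numbered as theirs are. Theorems~\ref{thm:fw}--\ref{thm:trpo2} give their bounds for Frank-Wolfe policy gradient (FWPG) and trust region policy optimization (TRPO). Their theorem on natural policy gradient (NPG) needs a correction, which is explained in Section~\ref{sec:npg}.

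\subsection{Related Work}

{\bf Proofs through smoothness:} GXL build on the gradient dominance argument of \citet{agarwal}, which was later sharpened by \citet{xiao}. Another route uses convexity in the visitation distribution \citep{zhangvar,fatkhullin}, and \citet[Theorem D.3]{wolf} extend it to biased gradients. These results give $\Oc(1/T)$ rates for exact gradients, so that rate is not new. They take smoothness in $\theta$ and, where relevant, the accuracy of the gradient as inputs. To apply them to GAIL one must still supply the first, second, fourth and fifth rows of Table~\ref{tab}.

{\bf Proofs through policy improvement:} The performance difference identity is due to \citet{kakade}, and our Frank-Wolfe proof adapts their analysis of conservative policy iteration. The closest work to ours is \citet{liu}. For a fixed reward and exact gradients, they view PPG as projected Q-ascent with state-dependent stepsizes and bound the improvement at each state, using the explicit form of the simplex projection. We borrow this viewpoint. What we add is Proposition~\ref{prop:two}, which carries it over to a maximum over rewards, together with the treatment of sampled stepsizes and noise.

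{\bf Standard tools:} That strong concavity smooths a maximum, and that a projected step can be compared with points on the segment to the optimum, are classical ideas \citep{nest05,nest13}. So is the use of the Poisson equation for Markovian averages \citep[Chapter 17]{meyn}. For the outer loops of TRPO and NPG we use the usual relative entropy potential \citep{evendar,shani,agarwal}, as GXL do, and claim no new idea there.

\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

Let $\Sc$ and $\Ac$ be finite sets of states and actions, $\mathsf P$ a transition kernel, $\zeta$ an initial distribution and $\gamma\in(0,1)$ a discount factor. We write
\[
h=1-\gamma,\qquad x=(s,a),\qquad \pi_s=\pi(\cdot|s),
\]
and $\|\cdot\|$ is the Euclidean norm. For a policy $\pi$, let $\nu_\pi(x)=h\sum_{j\ge0}\gamma^j\,\mathbb P(x_j=x)$ with $s_0\sim\zeta$, and let $d_\pi$ be its state marginal. For a function $f$ on $\Sc\times\Ac$, with mean $\nu_\pi(f)$, put
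\[
V(\pi,f)=\nu_\pi(f)/h,\qquad Q^\pi_f(x)=\sum_{j\ge0}\gamma^j\,\E[f(x_j)\mid x_0=x].
\]
The restarted kernel $\Pt=\gamma\mathsf P+h\zeta$ satisfies $\sum_x\nu_\pi(x)\Pt(s|x)=d_\pi(s)$, by shifting the index $j$. Hence
\begin{equation}\label{eq:restart}
\Pt(s|x)\ge 1/C_d\quad\text{and}\quad d_\pi(s)\ge 1/C_d,\qquad\text{where } C_d=\frac1{h\min_s\zeta(s)} .
\end{equation}
The bounds of GXL contain $C_d$, and like them we take it to be finite.

\emph{Samples under $\pi$} are consecutive pairs of a trajectory, $s_i\sim\Pt(\cdot|x_{i-1})$ and $a_i\sim\pi_{s_i}$, continued from wherever it last stopped. Q-values are estimated by the rollout EstQ of \citet{zhangq}. It draws an independent horizon $H$ with $\mathbb P(H\ge j)=\gamma^{j/2}$, runs $\mathsf P$ and $\pi$ from $x_0=x$, and returns $\hat Q(x)=\sum_{j=0}^H\gamma^{j/2}f(x_j)$. Thus
\begin{equation}\label{eq:estq}
\E\hat Q(x)=Q^\pi_f(x),\qquad |\hat Q(x)|\le\|f\|_\infty/(1-\sqrt\gamma)\le 2\|f\|_\infty/h .
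\end{equation}
Every call to EstQ uses fresh randomness.

\subsection{Generative Adversarial Imitation Learning (GAIL)}

The rewards $r_\alpha$ satisfy $|r_\alpha|\le R$ and are indexed by a closed convex set $\Lambda\subset\R^q$ of diameter at most $C_\alpha$. Given an expert $\pi_E$ and a regularizer $\psi$, define
\[
F(\theta,\alpha)=V(\pi_E,r_\alpha)-V(\pi_\theta,r_\alpha)-\psi(\alpha),\qquad g(\theta)=\max_{\alpha\in\Lambda}F(\theta,\alpha).
\]
Let $\theta^*$ minimize $g$ over $\Theta$, and write $\pi^*=\pi_{\theta^*}$. Except for NPG, the parameterization is direct: $\Theta$ is the product of the simplices over $\Ac$, one for each state, and we identify $\theta$ with $\pi_\theta$.

Round $t=0,\dots,T-1$ of the \emph{nested-loop algorithm} has two parts.
\begin{enumerate}
\item Starting anywhere in $\Lambda$, make $K\ge1$ steps
\[
\alpha\leftarrow P_\Lambda\Big(\alpha+\beta\Big[\frac1{hB}\sum_{i=1}^B\big(\nabla_\alpha r_\alpha(x_i^E)-\nabla_\alpha r_\alpha(x_i)\big)-\nabla\psi(\alpha)\Big]\Big),
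\]
each with $B$ new samples $x_i^E$ under $\pi_E$ and $x_i$ under $\pi_{\theta_t}$. Here $P_\Lambda$ is the Euclidean projection. Call the result $\alpha_t$.
\item Obtain $\theta_{t+1}$ by one policy update for the reward $r_{\alpha_t}$.
\end{enumerate}
We study the gap $\delta_t=g(\theta_t)-g(\theta^*)$. Evaluating $F(\theta^*,\cdot)$ at the maximizer for $\theta_t$ shows that $0\le\delta_t\le2R/h$.

\subsection{Technical Preliminaries}

The following four assumptions are those of GXL and are in force throughout.

\begin{assumption}\label{a1}
$\nabla\psi$ exists and is $L_\psi$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
Each function $F(\theta,\cdot)$ is $\mu$-strongly concave on $\Lambda$.
\end{assumption}
\begin{assumption}\label{a3}
There are $C_M\ge1$ and $\rho\in(0,1)$ with the following property. For each policy $\pi_\theta$ or $\pi_E$, each of the kernels $\mathsf P$ and $\Pt$, and each starting state, the law of $s_j$ is within $C_M\rho^j$ of the stationary law in total variation.
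\end{assumption}
\begin{assumption}\label{a4}
For every $x$, the gradient $\nabla_\alpha r_\alpha(x)$ has norm at most $C_r$ and is $L_r$-Lipschitz in $\alpha$.
\end{assumption}

GXL specify their stepsizes through $\tau_0=1+\lceil\log_\rho C_M^{-1}\rceil+(1-\rho)^{-1}$ and the numbers
\[
L_{11}=\frac{2\sqrt2|\Ac|C_rC_\alpha\tau_0}{h^2},\quad
L_{12}=\frac{\sqrt{|\Ac|}C_r}{h^2},\quad
L_{21}=\frac{\sqrt{|\Ac|}C_r\tau_0}{h},\quad
L_{22}=\frac{2\sqrt qL_r}{h}+L_\psi .
\]
We always use their reward stepsize $\beta=\mu/(4L_{22}^2)$. Our proofs involve instead
\[
\tau=\tfrac12\sup\big|Q^\pi_f(x)-Q^\pi_f(x')\big|\qquad\text{and}\qquad L=\frac{|\Ac|\tau^2C_r^2}{\mu h^2},
\]
where the supremum is over $x,x'$, over $\|f\|_\infty\le1$, and over the policies in Assumption~\ref{a3}. In every MDP $\tau\le1/h$. Ergodicity is used only to compare the two sets of constants.

\begin{proposition}\label{prop:tau}
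We have $\tau\le2\tau_0$ and $\tau^2\le\tau_0/h$. In particular, $L\le L_{12}L_{21}/\mu$.
\end{proposition}

As in GXL, $\Oc(\cdot)$ hides problem constants other than $\gamma$, and $c>0$ denotes such a constant. The sampling errors enter through
\begin{align}
\bar\eps&=\frac{C_\alpha^2}{2\beta}e^{-\beta\mu K}+\frac{16\tau C_r^2}{\mu h^2B}
=\Oc\Big(\frac{e^{-ch^2K}+B^{-1}}{h^2}\Big),\label{eq:eps}\\
\sigma^2&=2L\bar\eps+\frac{4|\Sc||\Ac|R^2}{h^4b}
=\Oc\Big(\frac{e^{-ch^2K}+B^{-1}+b^{-1}}{h^4}\Big),\label{eq:sigma}
\end{align}
where $b$ is the policy batch size. GXL write $\Oc(e^{-h^2K})$ for $e^{-\beta\mu K/2}$, or its square root, times a polynomial in $1/h$. We keep the constant $c$ and the polynomial visible.

\section{Global Convergence of GAIL Algorithms}

\subsection{PPG-GAIL and FWPG-GAIL Algorithms}

Both algorithms draw $b$ samples under $\pi_{\theta_t}$. For each sample $i$ and action $a$ they call EstQ at $(s_i,a)$ with the reward $r_{\alpha_t}$, and form\footnote{Equation (3) of GXL writes $\hat Q$ outside the sum, but the proof of their Lemma 8 treats the estimates for different $i$ as independent. That reading is necessary: with a single state, a shared estimate would make the update independent of $b$.}
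\[
\widehat\nabla_t(s,a)=-\frac1{hb}\sum_{i:\,s_i=s}\hat Q_i(s,a).
\]
The two updates are
\begin{align*}
\text{PPG:}\quad&\theta_{t+1}=P_\Theta(\theta_t-\eta\widehat\nabla_t),\\
\text{FWPG:}\quad&\theta_{t+1}=\theta_t+\eta(\hat v-\theta_t),\qquad \hat v\in\arg\max_{v\in\Theta}\ip{v}{-\widehat\nabla_t}.
\end{align*}

Fix a policy $\pi$, and let $\bar\alpha$ maximize $F(\pi,\cdot)$. To \emph{center} a vector in $\R^{\Ac}$ means to subtract the average of its entries. Let $G^\alpha_s$ be the vector $Q^\pi_{r_\alpha}(s,\cdot)/h$, centered, and let $G_s=G_s^{\bar\alpha}$. The next proposition takes the place of both smoothness and gradient dominance.

\begin{proposition}\label{prop:two}
For every $\alpha\in\Lambda$ and $s\in\Sc$,
\begin{equation}\label{eq:G}
\|G_s^\alpha-G_s\|^2\le2L\,\big(g(\pi)-F(\pi,\alpha)\big).
\end{equation}
For every policy $\pi'$, with $\Delta_s=\pi'_s-\pi_s$,
\begin{equation}\label{eq:two}
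\sum_sd_{\pi'}(s)\Big[\ip{G_s}{\Delta_s}-\frac L2\|\Delta_s\|^2\Big]\ \le\ g(\pi)-g(\pi')\ \le\ \sum_sd_{\pi'}(s)\ip{G_s}{\Delta_s}.
\end{equation}
\end{proposition}

The upper bound, with $\pi'=\pi^*$, finds a state where the policy can be improved substantially. The lower bound shows that PPG gains at that state and, up to noise, loses at no other.

\begin{theorem}\label{thm:ppg}
Run PPG-GAIL with $0<\eta\le1/L$, and let $\bar L=\max\{1/\eta,R/h\}$. Then
\begin{equation}\label{eq:ppg}
\frac1T\sum_{t=0}^{T-1}\E\delta_t\le C_d\sqrt{\frac{8\bar LR}{hT}+2\eta\bar L\sigma^2}.
\end{equation}
The stepsize $\eta=(L_{11}+L_{12}L_{21}/\mu)^{-1}$ is admissible and gives
\[
\frac1T\sum_{t=0}^{T-1}\E[g(\theta_t)]-g(\theta^*)\le
\Oc\bigg(\frac1{(1-\gamma)^3}\Big[\frac1{\sqrt T}+e^{-c(1-\gamma)^2K}+\frac1{\sqrt B}+\frac1{\sqrt b}\Big]\bigg).
\]
\end{theorem}

This is the bound of GXL, with its sample complexity $T(KB+b)=\tilde\Oc(\epsilon^{-4})$ for accuracy $\epsilon$. A remark after the proof improves the complexity to $\tilde\Oc(\epsilon^{-3})$ for the last iterate.

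\begin{theorem}\label{thm:fw}
Run FWPG-GAIL with $0<\eta\le1$, and let $U=2\tau R/h$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\delta_t\le C_d\bigg[\frac{2R}{h\eta T}+(L+2\tau U)\eta+\sqrt2\,\sigma+U\sqrt{\frac{8\tau|\Sc|}b}\bigg].
\]
For $\eta=h/\sqrt T$ this is $\Oc\big(h^{-3}[T^{-1/2}+e^{-ch^2K}+B^{-1/2}+b^{-1/2}]\big)$.
\end{theorem}

\subsection{TRPO-GAIL Algorithm}

Let $\lambda\ge0$ and $\omega(p)=\sum_ap_a\log p_a+\log|\Ac|$. Define $F_\lambda$ and $g_\lambda$ like $F$ and $g$, but evaluate each policy $\pi$ with the reward $r_\alpha(s,a)-\lambda\omega(\pi_s)$. This is the sign that the update and the proofs of GXL require. In this subsection $\theta^*$ minimizes $g_\lambda$. With $\hat Q_t$ the EstQ estimate for the regularized reward at $(\theta_t,\alpha_t)$, the update is
\[
\theta_{t+1}(s,a)\ \propto\ \theta_t(s,a)\exp\big(\eta_t[\hat Q_t(s,a)-\lambda\log\theta_t(s,a)]\big).
\]
The initial policy is positive. Put $\ell=\max_{s,a}\log(1/\theta_0(s,a))$, which is $\log|\Ac|$ for the uniform policy.

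\begin{theorem}\label{thm:trpo1}
For $\lambda=0$ and $\eta_t=h/\sqrt T$, TRPO-GAIL satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E[g(\theta_t)]-g(\theta^*)\le\frac{\ell+8R^2}{h^2\sqrt T}+\bar\eps .
\]
\end{theorem}

\begin{theorem}\label{thm:trpo2}
For $\lambda>0$ and $\eta_t=1/(\lambda(t+2))$, TRPO-GAIL satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E[g_\lambda(\theta_t)]-g_\lambda(\theta^*)\le\frac{\lambda\ell}{hT}+\frac{8(R+\lambda\ell)^2\log(T+1)}{\lambda h^3T}+\bar\eps .
\]
\end{theorem}

The rates in $T$ are those of GXL. By \eqref{eq:eps}, the batch term is $\Oc(h^{-2}/B)$ in place of their $\Oc(h^{-4}/B)$.

\subsection{NPG-GAIL Algorithm}\label{sec:npg}

Now let $\Theta=\R^d$, and write $\phi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$.

\begin{assumption}\label{a5}
For every $x$, the score $\phi_\theta(x)$ has norm at most $C_\phi$ and is $L_\phi$-Lipschitz in $\theta$.
\end{assumption}

Let $\mathcal I_\theta=\nu_{\pi_\theta}(\phi_\theta\phi_\theta^\top)$ be the Fisher matrix. Choose $\lambda\ge0$ with $\lambda_P=\inf_\theta\lambda_{\min}(\mathcal I_\theta+\lambda I)>0$. From $W_0=0$, the algorithm makes $T_c$ steps
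\[
W_{k+1}=W_k+\frac{\beta_W}M\sum_{i=1}^M\Big[\hat Q_i(x_i)(\phi_i-\phi_i')-\phi_i\phi_i^\top W_k-\lambda W_k\Big],\qquad \beta_W=\frac{\lambda_P}{4(C_\phi^2+\lambda)^2}.
\]
Each step uses $M$ new samples under $\pi_{\theta_t}$, with $\phi_i=\phi_{\theta_t}(x_i)$ and $\phi_i'=\phi_{\theta_t}(s_i,a_i')$ for an independent action $a_i'\sim\pi_{\theta_t}(\cdot|s_i)$. Then $\theta_{t+1}=\theta_t+\eta W_{T_c}$. (GXL print a minus sign here, but their proof uses the plus sign.)

Let $A_{\theta,\alpha}(s,a)=Q(s,a)-\ip{Q(s,\cdot)}{\pi_\theta(\cdot|s)}$, with $Q=Q^{\pi_\theta}_{r_\alpha}$, be the advantage function. Put $W^\lambda_{\theta,\alpha}=(\mathcal I_\theta+\lambda I)^\dagger\nu_{\pi_\theta}(A_{\theta,\alpha}\phi_\theta)$. The transfer error, in the spirit of \citet{agarwal}, and the on-policy error used by GXL are
\[
\epsilon_{\rm tr}=\sup_{\theta,\alpha}\big|\nu_{\pi^*}(A_{\theta,\alpha}-\phi_\theta^\top W^\lambda_{\theta,\alpha})\big|,\qquad
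\zeta'=\sup_{\theta,\alpha}\min_W\|A_{\theta,\alpha}-\phi_\theta^\top W\|_{L^2(\nu_{\pi_\theta})}.
\]
As in GXL, the constants below may also depend on $\lambda$, $\lambda_P$ and the initial relative entropy to $\pi^*$.

\begin{theorem}\label{thm:npg}
Under Assumption~\ref{a5}, NPG-GAIL with $\eta=h/\sqrt T$ satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\delta_t\le\Oc\bigg(\frac1{h^2}\Big[\frac1{\sqrt T}+e^{-cT_c}+\frac1{\sqrt M}\Big]\bigg)+\bar\eps+\frac{\epsilon_{\rm tr}}h .
\]
Moreover, $\epsilon_{\rm tr}\le\sqrt{C_*}\,\zeta'+C_\phi C_\lambda\lambda$ if, for all $\theta$ and $\alpha$,
\begin{equation}\label{eq:extra}
\nu_{\pi^*}\le C_*\nu_{\pi_\theta}\qquad\text{and}\qquad\|W^\lambda_{\theta,\alpha}-W^0_{\theta,\alpha}\|\le C_\lambda\lambda .
\end{equation}
\end{theorem}

The proof in GXL invokes \eqref{eq:extra} with $C_*=C_d$. Granting this, $\epsilon_{\rm tr}/h=\Oc(\zeta'/h^{3/2})+\Oc(\lambda/h)$, and we obtain their Theorem~5. However, \eqref{eq:extra} does not follow from the assumptions. Appendix~\ref{app:ex} shows that, without a further hypothesis, the coefficient of $\zeta'$ cannot be bounded in terms of the constants in the assumptions.

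\section{Conclusion}

Global convergence of GAIL can be proved by policy improvement. Maximizing over a strongly concave reward model changes the performance difference identity by at most a quadratic term at each state, and a projected step absorbs that term. Neither smoothness in the policy nor accuracy of the empirical state frequencies has to be established for PPG-GAIL.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2021)]{agarwal} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem[Even-Dar et~al.(2009)]{evendar} E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes. \emph{Math. Oper. Res.} 34, 2009.
\bibitem[Fatkhullin et~al.(2024)]{fatkhullin} I.~Fatkhullin, N.~He and Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
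\bibitem[Guan et~al.(2020)]{gxl} Z.~Guan, T.~Xu and Y.~Liang. When will generative adversarial imitation learning algorithms attain global convergence. arXiv:2006.13506.
\bibitem[Ho and Ermon(2016)]{ho} J.~Ho and S.~Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.
\bibitem[Kakade and Langford(2002)]{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Liu et~al.(2025)]{liu} J.~Liu, W.~Li, D.~Lin, K.~Wei and Z.~Zhang. On the convergence of projected policy gradient for any constant step sizes. \emph{JMLR} 26(193), 2025. arXiv:2311.01104.
\bibitem[Meyn and Tweedie(2009)]{meyn} S.~Meyn and R.~Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press, 2009.
\bibitem[Nesterov(2005)]{nest05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
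\bibitem[Nesterov(2013)]{nest13} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.} 140, 2013.
\bibitem[Shani et~al.(2020)]{shani} L.~Shani, Y.~Efroni and S.~Mannor. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. \emph{AAAI}, 2020.
\bibitem[Wolf et~al.(2026)]{wolf} F.~Wolf, I.~Fatkhullin and N.~He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144.
\bibitem[Xiao(2022)]{xiao} L.~Xiao. On the convergence rates of policy gradient methods. arXiv:2201.07443.
\bibitem[J.~Zhang et~al.(2020)]{zhangvar} J.~Zhang, A.~Koppel, A.~S.~Bedi, C.~Szepesv\'ari and M.~Wang. Variational policy gradient method for reinforcement learning with general utilities. arXiv:2007.02151.
\bibitem[K.~Zhang et~al.(2019)]{zhangq} K.~Zhang, A.~Koppel, H.~Zhu and T.~Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. arXiv:1906.08383.
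\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Supporting Lemmas for GAIL Framework}\label{app:lem}

\begin{lemma}\label{lem:bell}
Let $\pi$ be $\pi_\theta$ or $\pi_E$.
\begin{itemize}
\item[(a)] For every policy $\pi'$ and real $f$, \ $\nu_{\pi'}(f)-\nu_\pi(f)=\sum_sd_{\pi'}(s)\ip{Q_f^\pi(s,\cdot)}{\pi_s'-\pi_s}$.
\item[(b)] Let $f$ be vector-valued with $\|f(x)\|\le C$, and let $x_1,\dots,x_n$ be samples under $\pi$ from any starting point. Then $\E\|\frac1n\sum_if(x_i)-\nu_\pi(f)\|^2\le8\tau C^2/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Q=Q_f^\pi$ and $\bar f=f-\nu_\pi(f)$. Since $\nu_\pi(f)=h\sum_{s,a}\zeta(s)\pi_s(a)Q(s,a)$, the Bellman equation reads
\begin{equation}\label{eq:poisson}
\bar f(x)=Q(x)-\sum_{s,a}\Pt(s|x)\pi_s(a)Q(s,a).
\end{equation}
Averaging over $x\sim\nu_{\pi'}$ gives (a). Along the samples, \eqref{eq:poisson} telescopes in conditional expectation. With one further sample $x_{n+1}$,
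\[
\E\Big\|\sum_i\bar f(x_i)\Big\|^2\le2\sum_i\E\Big\langle\bar f(x_i),\sum_{j=i}^n\bar f(x_j)\Big\rangle=2\sum_i\E\ip{\bar f(x_i)}{Q(x_i)-Q(x_{n+1})} .
\]
Here $\|\bar f\|\le2C$. Applying the definition of $\tau$ to $\ip uf$ for unit vectors $u$ gives $\|Q(x)-Q(x')\|\le2\tau C$, and (b) follows.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $X$ be closed and convex, $u\in X$, $\beta>0$ and $u^+=P_X(u+\beta(v+e))$.
\begin{itemize}
\item[(a)] The model $m(y)=\ip v{y-u}-\|y-u\|^2/(2\beta)$ satisfies $m(u^+)\ge m(y)-\frac\beta2\|e\|^2$ for all $y\in X$.
\item[(b)] Suppose $v=\nabla J(u)$, where $J$ is $\mu$-strongly concave on $X$ with $(1/\beta)$-Lipschitz gradient, and $\beta\mu\le1$. Let $u^*$ maximize $J$ on $X$, and put $\eps(\cdot)=J(u^*)-J(\cdot)$. Then
\[
\eps(u^+)\le(1-\beta\mu)\min\Big\{\eps(u),\frac{\|u-u^*\|^2}{2\beta}\Big\}+\frac\beta2\|e\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
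(a) With $z=u+\beta v$, we have $m(y)=\text{const}-\|y-z\|^2/(2\beta)$. The projection satisfies $\ip{u^+-z}{y-u^+}\ge\beta\ip e{y-u^+}$. Therefore
\[
\|y-z\|^2-\|u^+-z\|^2\ge\|y-u^+\|^2+2\beta\ip e{y-u^+}\ge-\beta^2\|e\|^2 .
\]
(b) Smoothness gives $\eps(u)-\eps(u^+)\ge m(u^+)$. For $y=u+\kappa(u^*-u)$ with $\kappa\in[0,1]$, strong concavity gives $m(y)\ge\kappa\eps(u)+\kappa(\beta\mu-\kappa)\|u-u^*\|^2/(2\beta)$. Use (a) with $\kappa=\beta\mu$ and with $\kappa=1$.
\end{proof}

\begin{lemma}\label{lem:inner}
In every round, $\E[g(\theta_t)-F(\theta_t,\alpha_t)]\le\bar\eps$.
\end{lemma}

\begin{proof}
The gradient $\nabla_\alpha F=(\nu_{\pi_E}-\nu_{\pi_{\theta_t}})(\nabla_\alpha r_\alpha)/h-\nabla\psi$ is $L_{22}$-Lipschitz in $\alpha$. The claim is trivial if $\Lambda$ is a point. Otherwise $\mu\le L_{22}\le1/\beta$. By Lemma~\ref{lem:bell}(b) for the two batches, each gradient error has $\E\|e\|^2\le32\tau C_r^2/(h^2B)$. Apply Lemma~\ref{lem:proj}(b) $K$ times, bounding the minimum by $C_\alpha^2/(2\beta)$ at the first step and by $\eps(u)$ afterwards. Summing the geometric series gives \eqref{eq:eps}.
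\end{proof}

\section{Proof of Propositions \ref{prop:tau} and \ref{prop:two}}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
Let $n=1+\lceil\log_\rho C_M^{-1}\rceil$ and $\|f\|_\infty\le1$. For $j\ge n$, Assumption~\ref{a3} applied from $s_1$ puts $\E[f(x_j)\mid x_0]$ within $2C_M\rho^{j-1}\le2\rho^{j-n}$ of a constant. Hence $\tau\le Y+Z$, where
\[
Y=\sum_{j<n}\gamma^j\le n,\qquad Z=\frac{2\gamma^n}{1-\gamma\rho}\le\frac2{1-\rho}.
\]
This gives $\tau\le2\tau_0$. Also $(1-\gamma\rho)^2=(h+\gamma(1-\rho))^2\ge4h\gamma(1-\rho)$, so $(1-\rho)Z^2\le\gamma^n/h$. By the Cauchy-Schwarz inequality,
\[
\tau^2\le\tau_0\big(Y^2/n+(1-\rho)Z^2\big)\le\tau_0(Y+\gamma^n/h)=\tau_0/h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Put $\eps=g(\pi)-F(\pi,\alpha)$. Strong concavity gives $\eps\ge\frac\mu2\|\alpha-\bar\alpha\|^2$. Since $|r_\alpha-r_{\bar\alpha}|\le C_r\|\alpha-\bar\alpha\|$, the function $Q^\pi_{r_\alpha}-Q^\pi_{r_{\bar\alpha}}$ is within $\tau C_r\|\alpha-\bar\alpha\|$ of a constant. Centering removes constants and does not increase norms. So $\|G_s^\alpha-G_s\|^2\le L\mu\|\alpha-\bar\alpha\|^2\le2L\eps$, which is \eqref{eq:G}.

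The entries of $\Delta_s$ sum to zero, so Lemma~\ref{lem:bell}(a) gives
\[
g(\pi)-F(\pi',\alpha)=\sum_sd_{\pi'}(s)\big[\eps+\ip{G_s^\alpha}{\Delta_s}\big].
\]
The minimum of the left side over $\alpha$ is $g(\pi)-g(\pi')$. Taking $\alpha=\bar\alpha$ gives the upper bound in \eqref{eq:two}. The lower bound holds because, for every $\alpha$, the bracket is at least
\[
\ip{G_s}{\Delta_s}+\eps-\sqrt{2L\eps}\,\|\Delta_s\|\ \ge\ \ip{G_s}{\Delta_s}-\tfrac L2\|\Delta_s\|^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:ppg} and \ref{thm:fw}: Global Convergence of PPG-GAIL and FWPG-GAIL}

Fix a round $t$, and use Proposition~\ref{prop:two} with $\pi=\pi_{\theta_t}$. Its upper bound, applied to $\pi^*$, yields a state $s^*$, determined by $\theta_t$, with
\begin{equation}\label{eq:good}
\ip{G_{s^*}}{\pi^*_{s^*}-\pi_{s^*}}\ge\delta_t .
\end{equation}
From now on $\pi'=\pi_{\theta_{t+1}}$ and $\Delta_s=\pi_s'-\pi_s$.

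Let $w_s$ be the fraction of the $b$ samples that lie at $s$. If $w_s>0$, average the $bw_s$ vectors $\hat Q_i(s,\cdot)/h$, center the result, and call it $G_s+\xi_s$. Otherwise put $\xi_s=0$. Then $-\widehat\nabla_t(s,\cdot)=w_s(G_s+\xi_s)$ up to a constant vector, which affects neither update. With $N_t=\sum_sw_s\|\xi_s\|^2$, we have
\begin{equation}\label{eq:noise}
\E[w_s\mid\theta_t]\ge1/C_d\qquad\text{and}\qquad\E N_t\le\sigma^2 .
\end{equation}
The first bound follows from \eqref{eq:restart}. For the second, condition on $\theta_t$, $\alpha_t$ and the sampled states. By \eqref{eq:estq}, if $w_s>0$ then $\xi_s$ has mean $G_s^{\alpha_t}-G_s$ and total variance at most $4|\Ac|R^2/(h^4bw_s)$. Now apply \eqref{eq:G} and Lemma~\ref{lem:inner}.

\subsection{Proof of Theorem \ref{thm:ppg}}\label{app:ppg}

At state $s$, the update projects $\pi_s+\eta w_s(G_s+\xi_s)$ onto the simplex. Apply Lemma~\ref{lem:proj}(a) with stepsize $\eta w_s\le1/L$ and $y=\pi_s+\kappa w_s(\pi^*_s-\pi_s)$, where $\kappa\in[0,1]$. As $\|\pi_s^*-\pi_s\|^2\le2$,
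\[
\ip{G_s}{\Delta_s}-\frac L2\|\Delta_s\|^2\ \ge\ w_s\Big[\kappa\ip{G_s}{\pi_s^*-\pi_s}-\frac{\kappa^2}\eta-\frac\eta2\|\xi_s\|^2\Big].
\]
(If $w_s=0$, both sides vanish.) Take $\kappa=0$ for $s\ne s^*$. At $s^*$ take $\kappa=\delta_t/(2\bar L)\le1$, so that by \eqref{eq:good} the first two terms in the bracket sum to at least $\delta_t^2/(4\bar L)$. Since $1/C_d\le d_{\pi'}(s)\le1$, the lower bound in \eqref{eq:two} gives
\[
\delta_t-\delta_{t+1}\ \ge\ \frac{w_{s^*}\delta_t^2}{4\bar LC_d}-\frac\eta2N_t .
\]
Taking expectations with \eqref{eq:noise},
\begin{equation}\label{eq:rec}
\E\delta_t^2\le4\bar LC_d^2\,\E[\delta_t-\delta_{t+1}]+2\eta\bar LC_d^2\sigma^2 .
\end{equation}
Average over $t$, and use $0\le\delta_t\le2R/h$ and Jensen's inequality. This proves \eqref{eq:ppg}.

The stepsize of GXL is admissible by Proposition~\ref{prop:tau}. For it, $1/\eta$ is of order $h^{-3}$, so $\bar L=\Oc(h^{-3})$ and $\eta\bar L=\Oc(1)$. The stated rate follows from $C_d=\Oc(1/h)$ and \eqref{eq:sigma}. \qed

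\medskip\noindent\emph{Remark (last iterate).} Let $a=1/(4\bar LC_d^2)$ and $\bar\delta=C_d\sigma\sqrt{2\eta\bar L}$. Then $\E\delta_T\le\bar\delta+1/(aT)$, so $T=\Oc(1/\epsilon)$ rounds suffice. To see this, we may assume $\bar\delta\le2\bar L$, because $\delta_t\le2\bar L$. By \eqref{eq:rec},
\[
\E\delta_{t+1}-\bar\delta\le(\E\delta_t-\bar\delta)\big(1-a(\E\delta_t+\bar\delta)\big),
\]
and the last factor is nonnegative. So $y_t=\max\{\E\delta_t-\bar\delta,0\}$ obeys $y_{t+1}\le y_t(1-ay_t)$. Hence $1/y_t$ grows by at least $a$ per round until $y_t$ vanishes.

\subsection{Proof of Theorem \ref{thm:fw}}

Let $u_s=\ip{G_s}{\hat v_s-\pi_s}$, so that $|u_s|\le U$. If $w_s>0$, then $\hat v_s$ maximizes $\ip{G_s+\xi_s}{\cdot}$ over the simplex. Hence $u_s\ge\ip{G_s}{p-\pi_s}-\sqrt2\|\xi_s\|$ for every distribution $p$. Taking $p=\pi_s^*$ at $s^*$ and $p=\pi_s$ elsewhere gives $\sum_sw_su_s\ge w_{s^*}\delta_t-\sqrt{2N_t}$. By \eqref{eq:two},
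\[
\frac{\delta_t-\delta_{t+1}}\eta\ \ge\ \sum_sd_{\pi'}(s)u_s-L\eta\ \ge\ w_{s^*}\delta_t-\sqrt{2N_t}-U\|d_{\pi'}-w\|_1-L\eta .
\]
Lemma~\ref{lem:bell}(a) with $f=\operatorname{sign}(d_{\pi'}-d_\pi)$ gives $\|d_{\pi'}-d_\pi\|_1\le2\tau\eta$. Lemma~\ref{lem:bell}(b), with $f(s,a)$ the indicator vector of $s$, gives $\E\|d_\pi-w\|_1\le\sqrt{8\tau|\Sc|/b}$. Take expectations using \eqref{eq:noise}, and average over $t$. \qed

\section{Proof of Theorems \ref{thm:trpo1} and \ref{thm:trpo2}: Global Convergence of TRPO-GAIL}

Write $\pi=\pi_{\theta_t}$, $\pi'=\pi_{\theta_{t+1}}$ and $f(s,a)=r_{\alpha_t}(s,a)-\lambda\omega(\pi_s)$. Lemma~\ref{lem:bell}(a) and the identity $\omega(p')-\omega(p)=\ip{\log p}{p'-p}+\KL(p'\|p)$ give
\begin{equation}\label{eq:reg}
h\big[F_\lambda(\theta_t,\alpha_t)-F_\lambda(\theta^*,\alpha_t)\big]=\sum_sd_{\pi^*}(s)\Big[\ip{Q_f^\pi(s,\cdot)-\lambda\log\pi_s}{\pi_s^*-\pi_s}-\lambda\KL(\pi^*_s\|\pi_s)\Big].
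\end{equation}
Since $0\le\omega\le\ell$, we have $|\hat Q_t|\le\bar Q:=2(R+\lambda\ell)/h$. Up to a constant vector, $\lambda\log\pi_s'$ is a convex combination of $\lambda\log\pi_s$ and $\hat Q_t(s,\cdot)$. By induction on $t$, the entries of $\lambda\log\pi_s$ lie in an interval of length $2\bar Q$. Those of $z=\hat Q_t(s,\cdot)-\lambda\log\pi_s$ therefore lie in an interval of length $4\bar Q$.

Hoeffding's lemma states that $\log\E e^Y\le\E Y+l^2/8$ when $Y$ ranges in an interval of length $l$. It yields
\[
\KL(\pi_s^*\|\pi_s)-\KL(\pi_s^*\|\pi_s')=\eta_t\ip z{\pi_s^*}-\log\ip{\pi_s}{e^{\eta_tz}}\ge\eta_t\ip z{\pi_s^*-\pi_s}-2\eta_t^2\bar Q^2 .
\]
Let $D_t=\E\sum_sd_{\pi^*}(s)\KL(\pi_s^*\|\pi_s)$, so $D_0\le\ell$. The difference $F_\lambda-F$ does not depend on $\alpha$, so Lemma~\ref{lem:inner} also holds for $F_\lambda$. Combining it with \eqref{eq:reg}, the unbiasedness of $\hat Q_t$ and $F_\lambda(\theta^*,\alpha_t)\le g_\lambda(\theta^*)$, we get
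\[
h\big(\E[g_\lambda(\theta_t)]-g_\lambda(\theta^*)-\bar\eps\big)\le(\eta_t^{-1}-\lambda)D_t-\eta_t^{-1}D_{t+1}+2\eta_t\bar Q^2 .
\]
Sum over $t<T$. For $\lambda=0$ and $\eta_t=h/\sqrt T$, the right side sums to at most $(\ell+8R^2)\sqrt T/h$. For $\eta_t^{-1}=\lambda(t+2)$, it sums to at most $\lambda\ell+2\bar Q^2\log(T+1)/\lambda$. Divide by $hT$. \qed

\section{Proof of Theorem \ref{thm:npg}: Global Convergence of NPG-GAIL}

\subsection{Proof of Theorem \ref{thm:npg}}

Fix a round, and drop the subscripts $\theta_t$ and $\alpha_t$. The score has mean zero at each state. Hence $\nu_\pi(A\phi)=\nu_\pi(Q\phi)$ and $\|W^\lambda\|\le C_\phi R/(h\lambda_P)$.

The iteration for $W_k$ is noisy gradient ascent on $J(W)=-\frac12(W-W^\lambda)^\top(\mathcal I+\lambda I)(W-W^\lambda)$. Indeed, given $W_k$ and the samples, its summands are independent. Their variances are at most $(4C_\phi R/h)^2$, and their means are $f(x_i)-\lambda W_k$, where $f=(Q-\phi^\top W_k)\phi$ satisfies $\nu_\pi(f)-\lambda W_k=\nabla J(W_k)$.

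Put $\eps_k=-\E J(W_k)\ge\frac{\lambda_P}2\E\|W_k-W^\lambda\|^2$. By Lemma~\ref{lem:bell}(b), the gradient error satisfies
\[
\E\|e_k\|^2\le\frac{16C_\phi^2R^2/h^2+8\tau C_\phi^2\,\E(R/h+C_\phi\|W_k\|)^2}M\le\frac{C_1}M(h^{-2}+\eps_k),
\]
where $C_1$ depends only on $\tau_0,C_\phi,R$ and $\lambda_P$. If $M<C_1/\lambda_P$, the claimed bound follows from $\delta_t\le2R/h$. Otherwise Lemma~\ref{lem:proj}(b), with $X=\R^d$, gives $\eps_{k+1}\le(1-\beta_W\lambda_P/2)\eps_k+\beta_WC_1/(2Mh^2)$. As $\eps_0=\Oc(h^{-2})$,
\begin{equation}\label{eq:W}
\E\|W_{T_c}-W^\lambda\|^2=\Oc\big(h^{-2}[e^{-cT_c}+M^{-1}]\big),\qquad\E\|W_{T_c}\|^2=\Oc(h^{-2}).
\end{equation}

Let $D(\theta)=\sum_sd_{\pi^*}(s)\KL(\pi_s^*\|\pi_\theta(\cdot|s))$. Assumption~\ref{a5} gives
\[
D(\theta_t)-D(\theta_{t+1})\ge\eta\,\nu_{\pi^*}(\phi)^\top W_{T_c}-\tfrac12L_\phi\eta^2\|W_{T_c}\|^2 .
\]
Together with Lemma~\ref{lem:bell}(a), this yields
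\[
h\big[F(\theta_t,\alpha_t)-F(\theta^*,\alpha_t)\big]=\nu_{\pi^*}(A)\le\epsilon_{\rm tr}+C_\phi\|W_{T_c}-W^\lambda\|+\frac{D(\theta_t)-D(\theta_{t+1})}\eta+\frac{L_\phi\eta}2\|W_{T_c}\|^2 .
\]
By Lemma~\ref{lem:inner}, the left side has expectation at least $h(\E\delta_t-\bar\eps)$. Averaging over $t$ and using \eqref{eq:W} proves the first claim.

For the second claim, note that $W^0$ attains the minimum in the definition of $\zeta'$. Under \eqref{eq:extra}, the Cauchy-Schwarz inequality gives $|\nu_{\pi^*}(A-\phi^\top W^0)|\le\sqrt{C_*}\,\zeta'$ and $|\phi^\top(W^0-W^\lambda)|\le C_\phi C_\lambda\lambda$. \qed

\subsection{Why a Further Hypothesis Is Needed}\label{app:ex}

Take one state, $\Ac=\{0,1\}$, $r_\alpha(a)=a$, $\Lambda=[-1,1]$ and $\psi(\alpha)=\alpha^2/2$. For $n\ge1$ and $\theta\in\R$, let
\[
p_\theta=\pi_\theta(1)=\big(1+e^{n\cos(\theta/n)}\big)^{-1},\qquad\text{so that}\qquad A(a)=a-p_\theta,\quad\phi_\theta(a)=(a-p_\theta)\sin(\theta/n).
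\]
Assumptions~\ref{a1}--\ref{a5} hold with constants independent of $n$. So does the additional Lipschitz condition on $\theta\mapsto\pi_\theta$ in GXL. The advantage is a multiple of the score unless $\sin(\theta/n)=0$, and at those points its $L^2$ norm is $\sqrt{p_\theta(1-p_\theta)}\le e^{-n/2}$. Thus $\zeta'\le e^{-n/2}$.

At $\theta_0=0$ the score vanishes, so the algorithm never moves and $\delta_t=\tanh(n/2)/h$ for all $t$. In the bound of GXL, let $T,K,B,T_c,M\to\infty$ and then $\lambda\to0$. What remains is $\tanh(n/2)/h\le Ce^{-n/2}/h^{3/2}$. This fails for large $n$ if $C$ does not depend on $n$.

\end{document}
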